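# Predictive Power of Nearest Neighbors Algorithm under Optimal Pre-processing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurate the one nearest neighbor (1NN) classifier can be made by deleting and relabeling training points. Suppose that the decision boundary in $\mathbb R^d$ is curved at even one point. Then, with high probability, every labeled subset of $n$ training points has regret at least of order $n^{-4/(d+1)}$, including subsets chosen with full knowledge of the distribution. This order is sharp. We also give a data-driven rule that only deletes points and attains the best rate available to any pre-processed 1NN. The two results yield a phase transition: for Hölder smoothness $\alpha>1$ and margin exponent one, pre-processed 1NN can be minimax optimal if and only if $\alpha(d-3)\le 2d$. In particular, deletion recovers the $k$-NN rate $n^{-4/(d+4)}$ in every dimension, whereas relabeling cannot do so when $d>4$. The lower bound extends to every rule that votes among boundedly many neighbors in boundedly many subsamples.

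## 1 Introduction

The 1NN classifier is the cheapest nearest neighbor method to query, but it is inconsistent when labels are noisy. A remedy going back to Hart (1968) and Wilson (1972) is to modify the training set and keep the prediction rule. One line of research designs such condensing and editing methods and studies their consistency (Devroye et al., 1996, Chapter 19; Kontorovich and Weiss, 2015). A second line shows that suitable pre-processing gives minimax or nearly minimax rates when the regression function has Hölder exponent $\alpha\le1$ (Xue and Kpotufe, 2018; Györfi and Weiss, 2021; Kerem and Weiss, 2023).

Xing, Song and Cheng (2020) found an obstacle for smoother problems. They observed that 1NN on data relabeled by $k$-NN is the same as $k$-NN at a test point perturbed by about $n^{-1/d}$. The perturbation adds $\Theta(n^{-2/d})$ to the regret, which exceeds the $k$-NN rate $n^{-4/(d+4)}$ when $d>4$. Their theorem concerns one algorithm. This paper asks how much of the loss is unavoidable: what is the smallest regret of 1NN after *any* deletion and relabeling of the training data?

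Our main result is that the answer is $\Theta(n^{-4/(d+1)})$ for smooth curved boundaries. It has three consequences. First, the $n^{-2/d}$ loss can be avoided. Deleting a wide band of points around an estimated boundary restores the rate of $k$-NN in all dimensions. Second, a smaller loss remains and cannot be avoided. It makes every pre-processed 1NN suboptimal exactly when $\alpha(d-3)>2d$. Third, using a bounded number of neighbors or subsamples does not change this order.

The closest statistical results are those cited above. Their upper bounds rely on the nearest retained point being close to the test point, so they cannot resolve a boundary below the scale $n^{-1/d}$. That is also the scale of the Poisson–Voronoi approximation (Heveling and Reitzner, 2009). Deleting points to create a margin appears in Kontorovich and Weiss (2015). Freely placed prototypes on the two sides of a boundary are used by Salzberg et al. (1995) and Abdelkader et al. (2020). The exponent $2/(d+1)$ is familiar from caps of random polytopes (Bárány and Larman, 1988). We know of no earlier sharp bound over all subsets of a random sample. Our counting argument borrows from Arias-Castro et al. (2005) and Arias-Castro (2007), who bound the number of independent random points or tangent planes that a smooth surface can interpolate. Here the planes are bisectors of pairs of sample points, so they are dependent, and the sharp exponent comes from requiring them to fit into one Voronoi diagram.

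## 2 Effect of Pre-processing on 1NN

### 2.1 Model Setup

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)\in\mathbb R^d\times\{0,1\}$, with $d\ge2$. Write $\eta(x)=P(Y=1\mid X=x)$, $g=1\{\eta>1/2\}$ and $\mathcal S=\{\eta=1/2\}$. For a classifier $\widehat g$, put
$$\mathrm{Regret}(\widehat g)=\int|2\eta-1|\,1\{\widehat g\ne g\}\,dP_X .$$
This is the excess risk conditional on the data.

For a nonempty $T\subset\{X_1,\dots,X_n\}$, let $N_T(x)$ be the point of $T$ nearest to $x$ in Euclidean distance, with ties broken by index. A **pre-processed 1NN** is a classifier $x\mapsto y(N_T(x))$, where the subset $T$ and the labeling $y:T\to\{0,1\}$ are arbitrary. Let $\mathrm{Regret}^*(n)$ be the smallest regret among all these classifiers.

We use the following assumptions. Balls $B(x,r)$ are closed.

- **A.1** The support $\mathcal X$ of $X$ is compact and convex. The density of $X$ lies between two positive constants on $\mathcal X$.
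- **A.2** For some $\alpha>1$, $\eta$ extends to a function on $\mathbb R^d$ with bounded derivatives up to order $\lceil\alpha\rceil-1$, those of top order being Hölder with exponent $\alpha-\lceil\alpha\rceil+1$. For some $\beta\ge0$, $P(0<|\eta(X)-1/2|\le t)\le C_\beta t^\beta$ for all $t>0$.
- **A.3** There is $c_0\in(0,1)$ with the following property. If $x\in\mathcal X$ is within $c_0$ of $\partial\mathcal X$ and $|\eta(x)-1/2|\le c_0$, then $|\nabla\eta(x)|\ge c_0$, and the hyperplane $x+\nabla\eta(x)^\perp$ contains a point $y$ with $B(y,c_0)\subset\mathcal X$.
- **A.4** There is $x_0\in\mathcal S$ in the interior of $\mathcal X$ such that $\eta$ is $C^2$ near $x_0$, $\nabla\eta(x_0)\neq0$, and at least one principal curvature of $\mathcal S$ at $x_0$ is nonzero.

A.2 consists of the usual smoothness and margin conditions. A gradient that does not vanish on $\mathcal S$ gives $\beta=1$, as in Samworth (2012) and Xing et al. (2020). A.3 is a quantitative form of their condition that $\mathcal S$ meets $\partial\mathcal X$ transversally. It holds automatically if the two sets are disjoint. A.4 is used only for lower bounds. When $\eta$ is $C^2$ with nonzero gradient on $\mathcal S$, it fails only if $\mathcal S$ is flat throughout the interior of $\mathcal X$.

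Positive constants $c,C$ may change from line to line and never depend on $n$.

### 2.2 Best Possible Regret

**Theorem 1.** *Under A.1 and A.4, with probability at least $1-C\exp(-cn^{1/(d+1)})$, every pre-processed 1NN $\widehat g$ satisfies*
$$P_X(\widehat g\ne g)\ge cn^{-2/(d+1)},\qquad \mathrm{Regret}(\widehat g)\ge cn^{-4/(d+1)} .$$
*If A.2 and A.3 also hold, with $\alpha=2$ and $\beta=1$, then*
$$\mathbb E\,\mathrm{Regret}^*(n)=\Theta\big(n^{-4/(d+1)}\big).$$

The lower bound holds for each fixed distribution and simultaneously for all labeled subsets. Neither unlimited computation nor knowledge of $\eta$ can improve it. All proofs are in the Appendix.

**Origin of the exponent.** The following picture motivates the upper bound. Delete all points within a constant distance $r$ of $\mathcal S$, and all points with $Y_i\ne g(X_i)$. A test point $x$ at distance $t$ from $\mathcal S$ is then at distance at least $r+t$ from every retained point of the wrong class. The ball $B(x,r+t)$ reaches beyond the deleted band on the correct side, in a cap of volume about $t^{(d+1)/2}$. This cap typically contains a retained point once $t\gg n^{-2/(d+1)}$. In the perturbation view of Xing et al. (2020), the test point now moves by a constant distance, but it moves away from the boundary.

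**Remark 1 (Curvature is needed).** Suppose that $\eta$ is Lipschitz and $g$ is the indicator of a half-space whose boundary crosses the interior of $\mathcal X$. Fix a ball away from the hyperplane such that it and its mirror image lie in the interior of $\mathcal X$. Count the pairs with $X_i$ in this ball and $X_j$ within $t$ of the mirror image of $X_i$. The count has mean $\Theta(n^2t^d)$ and variance $O(n^2t^d+n^3t^{2d})$. Hence some pair has a bisector within $O_P(n^{-2/d})$ of the hyperplane throughout $\mathcal X$. Keeping only that pair gives regret $O_P(n^{-4/d})$.

### 2.3 An Optimal Algorithm and Phase Transition Phenomenon

Algorithm 1 replaces $\mathcal S$ by an estimate. The width of its band varies, in order to handle small gradients and the edge of the support. Put
$$L=1+\frac{8\,\mathrm{diam}(\mathcal X)}{c_0},\qquad \xi=\min\Big\{\frac1{100L},\frac{c_0}8\Big\},\qquad M=C_M\big(1+n^{\frac{2-\alpha}{2\alpha+d}}\log n\big),$$
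where $C_M$ is a sufficiently large constant.

> **Algorithm 1: Band deletion**
>
> 1. From the first half of the data, compute the smoothed local polynomial estimate $\widehat\eta$ of Appendix B.2. Set $f=(\widehat\eta-1/2)/M$ and $\rho(x)=\xi^3|\nabla f(x)|$.
> 2. Set $\Sigma=\{z\in\mathcal X:f(z)=0\}$, $W=\{w\in\Sigma:B(w,\rho(w))\subset\mathcal X\}$ and
> $$R(x)=\min_{w\in W}\big\{(1-\xi^2)|x-w|^2+\xi^2\rho(w)^2\big\}^{1/2},$$
> with $R=0$ if $W$ is empty.
> 3. Keep a point $(X_i,Y_i)$ of the second half if $(2Y_i-1)f(X_i)>0$ and $|X_i-z|\ge R(z)$ for all $z\in\Sigma$. If no point qualifies, keep an arbitrary one.
>
> **Output:** the 1NN classifier $\widehat g_{\rm del}$ on the kept points, with their original labels.

**Theorem 2.** *Under A.1–A.3,*
$$\mathbb E\,\mathrm{Regret}(\widehat g_{\rm del})\le C\Big(n^{-\frac{\alpha}{2\alpha+d}}\vee n^{-\frac2{d+1}}\Big)^{1+\beta},$$
*where $C$ depends only on $\mathcal X$ and the constants in the assumptions.*

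Whenever $\alpha(d-3)\le2d$, this is the rate $n^{-\alpha(1+\beta)/(2\alpha+d)}$ of the plug-in classifier of Audibert and Tsybakov (2007). This holds for every $\beta$, and the gradient of $\eta$ may vanish on $\mathcal S$ away from $\partial\mathcal X$.

For $\beta=1$, both terms are necessary. Fix $\mathcal X$, and let $\mathcal P_\alpha$ be the class of distributions satisfying A.1–A.3 with $\beta=1$ and fixed constants. We require that the uniform density is allowed, that the Hölder and margin constants are large enough, and that $c_0$ is small enough.

**Theorem 3.** *For all $\alpha>1$ and $d\ge2$,*
$$\inf_{\widehat g}\ \sup_{P\in\mathcal P_\alpha}\mathbb E\,\mathrm{Regret}(\widehat g)=\Theta\Big(n^{-\frac{2\alpha}{2\alpha+d}}\vee n^{-\frac4{d+1}}\Big),$$
*where the infimum is over all procedures that output a pre-processed 1NN. Over unrestricted procedures, the infimum is $\Theta(n^{-2\alpha/(2\alpha+d)})$.*

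**Phase transition.** Comparing the two exponents gives three cases.

1. If $\alpha\le2$ or $d\le3$, pre-processed 1NN can be minimax optimal. In particular, it attains $n^{-4/(d+4)}$ for $\alpha=2$ in every dimension.
2. If $d\ge4$ and $2<\alpha\le2d/(d-3)$, it can still be minimax optimal, with no logarithmic loss at the endpoint.
3. If $d\ge4$ and $\alpha>2d/(d-3)$, its rate stays at $n^{-4/(d+1)}$, however smooth $\eta$ is.

For example, the critical dimension is $9$ when $\alpha=3$ and $6$ when $\alpha=4$.

### 2.4 Comparison with Relabeling

The loss found by Xing et al. (2020) does not depend on their use of $k$-NN for relabeling.

**Proposition 4.** *Under A.1 and A.4, take $T=\{X_1,\dots,X_n\}$. Then $\mathbb E\min_y\mathrm{Regret}(y\circ N_T)\ge cn^{-2/d}$, where the minimum is over all labelings.*

Relabeling alone is therefore suboptimal whenever $\alpha(d-2)>d$. For $\alpha=2$ this is their threshold $d>4$. Algorithm 1 changes no label, so once deletion is allowed, relabeling brings no further gain in rate.

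## 3 Extension to Other Nearest Neighbor-Type Algorithms

Call a classifier a **$(k,s)$-rule** if there are subsets $T_1,\dots,T_s$ of the sample such that its prediction at $x$ depends on $x$ only through the ordered lists of the $\min(k,|T_i|)$ nearest points in each $T_i$. The subsets and the function applied to the lists may depend on the data and on the distribution in any way.

This class contains $k$-NN with rank-based weights (Samworth, 2012), the aggregated denoised 1NN of Xue and Kpotufe (2018), and the distributed NN analyzed by Xing et al. (2020), each after arbitrary deletion and relabeling.

**Theorem 5.** *Under A.1 and A.4, for all $k,s\ge1$, with probability at least $1-C\exp(-cn^{1/(d+1)})$, every $(k,s)$-rule satisfies*
$$P_X(\widehat g\neq g)\ge c\,(sk^2)^{-4}n^{-2/(d+1)},\qquad \mathrm{Regret}(\widehat g)\ge c\,(sk^2)^{-8}n^{-4/(d+1)} .$$
*The constants do not depend on $k$ or $s$.*

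For bounded $k$ and $s$, the best possible order is thus the same as for 1NN. When $\alpha(d-3)>2d$, a minimax optimal $(k,s)$-rule needs $sk^2$ to grow polynomially in $n$.

## 4 Conclusion and Discussion

Selecting from $n$ random points lets 1NN locate a curved boundary to within $n^{-2/(d+1)}$, and no better. This is finer than the sample spacing $n^{-1/d}$ that limits relabeling, and it suffices to match $k$-NN in every dimension.

Algorithm 1 uses the support and the constants of the model. We have not studied adaptation or the cost of its offline step. We prove optimality only for $\beta=1$, and we do not claim that the powers of $k$ and $s$ in Theorem 5 are sharp. The lower bounds do not cover methods that move the points, learn a metric, or weight votes by numerical distances.

## Appendix A: Proof of the Lower Bounds

### A.1 Voronoi cells near a curved surface

Under A.4, $\mathcal S$ is locally the graph, over its tangent plane at $x_0$, of a $C^2$ function with nonzero Hessian. In almost every orthonormal basis of that plane, no diagonal entry of the Hessian vanishes. After a similarity of $\mathbb R^d$, we may therefore assume the following, with $Q=[0,1]^{d-1}$:

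- There is $\gamma:\mathbb R^{d-1}\to\mathbb R$ of bounded $C^2$ norm with $|\partial_{ii}\gamma|\ge c$ on $Q$ for every $i$.
- For $u\in Q$ and $|t|\le c$, the point $(u,\gamma(u)+t)$ lies in $\mathcal X$. At this point, $\eta-1/2$ has the sign of $t$ and modulus at least $c|t|$.

For small $\epsilon>0$, put $\sigma(u)=(u,\gamma(u)-\epsilon/2)$, and let $I_u$ be the segment from $\sigma(u)$ to $\sigma(u)+\epsilon e_d$. A classifier that is constant on $I_u$ is wrong on half of it. If this happens for a set of $u\in Q$ of measure $\mu$, then Fubini's theorem gives
$$P_X(\widehat g\ne g)\ge c\mu\epsilon,\qquad \mathrm{Regret}(\widehat g)\ge c\mu\epsilon^2. \tag{1}$$

The next proposition says that no subset has Voronoi faces crossing many of these segments.

**Proposition 6.** *Let $\Lambda\ge C$ and $0<\epsilon\le c\Lambda^{-4}n^{-2/(d+1)}$. With probability at least $1-C\exp(-cn^{1/(d+1)})$, for every nonempty subset $T$ of the sample, the set*
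$$E_T=\{u\in Q:N_T(\sigma(u))\ne N_T(\sigma(u)+\epsilon e_d)\}$$
*has measure at most $C/\Lambda$. The constants do not depend on $\Lambda$ or $\epsilon$.*

*Proof.* The argument has the following steps.

- *Step 0* fixes notation and scales.
- *Step 1* shows that the squared distance to $T$ has second-order control on most of the surface.
- *Step 2* bounds the length of a coordinate line that one pair of points can account for.
- *Step 3* bounds the volume of the pairs that can be used at a given place.
- *Step 4* encodes a long sequence of pairs with few choices.
- *Step 5* takes a union bound over the codes.

*Step 0: Notation.* For a small $c_1>0$ to be chosen in Step 5, put
$$h=c_1\Lambda^{-1}n^{-1/(d+1)},\qquad \theta_j=2^jh,\qquad \ell_j=2^{-jd/(d+2)}h\quad(j\ge0).$$
We assume $h<d^{-1/2}$ and $\epsilon\le h^2/\Lambda^2$. The constants in Steps 1–4 do not depend on $c_1$, $\Lambda$, $j$ or $T$. Since $d\ge2$,
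$$\ell_j\le\theta_j,\qquad h^2\le\theta_j\ell_j,\qquad \theta_j\ell_j^d\le h^{d+1},\qquad \theta_j^d\ell_j^{d+2}=h^{2(d+1)}. \tag{2}$$

For $p\in\mathcal X$ define
$$\psi_p(u)=2p\cdot\sigma(u)-|p|^2+\tfrac12C_0|u|^2 .$$
Choose $C_0$ so that $0\preceq\nabla^2\psi_p\preceq2C_0I$ for all $p\in\mathcal X$, and assume $\Lambda\ge\max(1,2C_0)$. Given $T$, write
$$\psi=\max_{p\in T}\psi_p,\qquad a(u)=N_T(\sigma(u)),\qquad b(u)=N_T(\sigma(u)+\epsilon e_d).$$
Then $\psi$ is convex and $\psi(u)=\psi_{a(u)}(u)$.

*Step 1: Regular points.* We use the classical method of touching by paraboloids (see Caffarelli and Cabré, 1995). Let $G$ be the closed set of $u$ for which some vector $\zeta(u)$ satisfies
$$\psi(v)\le\psi(u)+\zeta(u)\cdot(v-u)+\tfrac\Lambda2|v-u|^2\quad\text{for all }v. \tag{3}$$
Necessarily $\zeta(u)=\nabla\psi_{a(u)}(u)$. If $l\le\psi$ is affine, then taking $v=u+(\nabla l-\zeta(u))/\Lambda$ gives
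$$|\nabla l-\zeta(u)|^2\le2\Lambda\,(\psi(u)-l(u)). \tag{4}$$

Let $u,u'\in G$. Apply (4) at each of these points to the tangent plane at the other, and add the results:
$$|\zeta(u)-\zeta(u')|^2\le\Lambda\,(\zeta(u)-\zeta(u'))\cdot(u-u').$$
It follows that $u\mapsto u-\zeta(u)/\Lambda$ is 1-Lipschitz on $G$.

For $y\in Q$, the function $\psi(v)-\frac\Lambda2|v-y|^2$ attains its maximum at some $u$. Then $u\in G$ and $y=u-\zeta(u)/\Lambda$. Since $|\zeta(u)|\le C+C_0|u|$, we get $|u-y|\le C/\Lambda$. The image of $G\cap Q$ therefore contains every $y\in Q$ farther than $C/\Lambda$ from $\partial Q$. A 1-Lipschitz map does not increase measure, so
$$|Q\setminus G|\le C/\Lambda. \tag{5}$$

*Step 2: One pair covers little.* For $a\ne b$ put $\nu=(a-b)/|a-b|$ and
$$\phi_{ab}(u)=\frac{\psi_a(u)-\psi_b(u)}{2|a-b|}=\nu\cdot\Big(\sigma(u)-\frac{a+b}2\Big).$$
This is the signed distance from $\sigma(u)$ to the bisector of $a$ and $b$. Its Hessian is $\nu_d\nabla^2\gamma$. Hence it is convex or concave along each coordinate line in $Q$.

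Let $u\in E_T\cap G$ and $(a,b)=(a(u),b(u))$. The bisector meets $I_u$, and (4) applies to the tangent plane of $\psi_b$ at $u$. These two facts give
$$0\le\phi_{ab}(u)\le\epsilon|\nu_d|,\qquad |a-b|\,|\nabla\phi_{ab}(u)|^2\le\Lambda\epsilon\le h^2. \tag{6}$$
Let $\tau(u)=\max_i|\partial_i\phi_{ab}(u)|$. Cover $E_T\cap G$ by its subsets
$$E_{0,1}=\{\tau\le h\},\qquad E_{j,i}=\{\theta_j/2<\tau=|\partial_i\phi_{ab}|\le\theta_j\}\quad(j\ge1,\ 1\le i\le d-1).$$

Fix a line parallel to $e_i$ and a pair $(a,b)$. We claim that the points $u\in E_{j,i}$ on this line with $(a(u),b(u))=(a,b)$ have total length at most
$$C2^{-j}h/\Lambda. \tag{7}$$
For $j\ge1$, the function $\phi_{ab}$ has at most two monotone pieces on the line. On the set in question it lies in $[0,\epsilon]$ and has slope of modulus at least $\theta_j/2$. The length is thus at most $4\epsilon/\theta_j$.

For $j=0$ we have $\nu_d\neq0$, since otherwise $|\nabla\phi_{ab}|=1$. The second derivative of $\phi_{ab}/\nu_d$ along the line has constant sign and modulus at least $c$. So $|\phi_{ab}/\nu_d|\le\epsilon$ on a set of length at most $C\sqrt\epsilon$. This proves (7).

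On $E_{j,i}$ we also have
$$|a-b|\le C\ell_j/\theta_j. \tag{8}$$
For $j\ge1$ this follows from (6) and (2). For $j=0$ it holds because $\mathcal X$ is bounded.

*Step 3: Volume of usable pairs.* Fix $j$ and write $\theta=\theta_j$, $\ell=\ell_j$. For $v\in Q$ and $J=(J^0,J^1)\in\mathbb R\times\mathbb R^{d-1}$, let
$$H=\{p\in\mathcal X:\ |\psi_p(v)-J^0|\le C_1\ell^2,\ \ |\nabla\psi_p(v)-J^1|\le C_1\ell\}.$$
Let $\mathcal E(v,J)$ be the symmetric set of pairs $a\ne b$ in $H$ such that
$$|\phi_{ab}(v)|\le C_1\theta\ell,\qquad|\nabla\phi_{ab}(v)|\le C_1\theta,\qquad|a-b|\le C_1\ell/\theta .$$

Suppose that $u\in E_{j,i}$ and $|u-v|\le\ell$, and let $J$ be $(\psi_{a(u)}(v),\nabla\psi_{a(u)}(v))$ rounded to the lattice $\ell^2\mathbb Z\times\ell\mathbb Z^{d-1}$. For a large enough constant $C_1$,
$$(a(u),b(u))\in\mathcal E(v,J). \tag{9}$$
Indeed, the three inequalities follow from (2), (6), (8) and Taylor's formula. The identity $\psi_a-\psi_b=2|a-b|\phi_{ab}$ then shows that $b(u)\in H$.

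We claim that, uniformly in $v$, $J$ and $a$,
$$\mathrm{Vol}_d\{b:(a,b)\in\mathcal E(v,J)\}\le Ch^{d+1},\qquad \mathrm{Vol}_{2d}\,\mathcal E(v,J)\le Ch^{2(d+1)}. \tag{10}$$
Write $b=a-t\nu$ in polar coordinates. Then
$$\nabla\phi_{ab}(v)=D\sigma(v)^\top\nu,\qquad \phi_{ab}(v)=\nu\cdot(\sigma(v)-a)+t/2.$$
The singular values of $D\sigma(v)$ are at least one, so $\nu$ lies in a set of spherical measure at most $C\theta^{d-1}$. Given $\nu$, the radius $t$ lies in an interval of length $C\theta\ell$. Therefore
$$\mathrm{Vol}_d\{b:(a,b)\in\mathcal E(v,J),\ |a-b|\le t_0\}\le C\theta^d\ell\,t_0^{d-1}. \tag{11}$$
Taking $t_0=C_1\ell/\theta$ gives $C\theta\ell^d$. By (2), this proves the first bound in (10).

For the second bound, use orthonormal coordinates $p=(p_\parallel,p_\perp)$ centered at $\sigma(v)$, tangent and normal to the surface. On $H$, the vector $p_\parallel$ lies in a ball of radius $C\ell$, and $|p_\parallel|^2+p_\perp^2$ lies in an interval of length $C\ell^2$. For fixed $p_\parallel$, the allowed values of $p_\perp$ satisfy $\int|p_\perp|\,dp_\perp\le C\ell^2$ and $\int dp_\perp\le C\ell$. Hence
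$$\int_H(|p_\perp|+\ell)\,dp\le C\ell^{d+1}.$$
By symmetry it suffices to count pairs with $|b_\perp|\le|a_\perp|$. They satisfy $|a-b|\le t_0:=C(|a_\perp|+\ell)$. Since $t_0$ is bounded and $d\ge2$, we have $t_0^{d-1}\le Ct_0$. Integrating (11) over $a\in H$ gives $C\theta^d\ell^{d+2}$, and (2) completes the proof of (10).

*Step 4: Encoding.* Fix a line parallel to $e_i$, and put $N=N_j=\lceil1/\ell\rceil$. Suppose that for some $T$, the pair $(a(u),b(u))$ takes at least $16N$ values as $u$ runs over the points of $E_{j,i}$ on this line. Pick one $u$ for each value.

A random two-coloring of $T$ makes $a(u)$ red and $b(u)$ blue with probability $1/4$. We can therefore keep at least $4N$ of the pairs so that no point occurs both as an $a$ and as a $b$. Order these pairs along the line.

By the convexity or concavity noted in Step 2, the set of $u$ on the line where $p$ beats $q$ as a neighbor of $\sigma(u)$ is an interval or the complement of one. The same holds for $\sigma(u)+\epsilon e_d$. So neither the $a$-sequence nor the $b$-sequence has a subsequence $p,q,p,q$ with $p\neq q$. We use two standard facts about such sequences.

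- With $m$ distinct symbols, there are at most $2m-1$ runs (Davenport and Schinzel, 1965).
- With length $N$, there are at most $4^N$ possible patterns of equalities. These patterns are the noncrossing partitions, counted by the Catalan number (Kreweras, 1972).

Consecutive pairs differ, so the first fact shows that at least $2N$ distinct points occur. At least $N$ of the pairs therefore contain a point absent from all earlier pairs. Keep $N$ such pairs $(a_r,b_r)$, at positions $u_1,\dots,u_N$ in increasing order.

Place a grid of $N$ points with spacing $\ell$ on the line, starting at its first point in $Q$. Let $v_r$ be the last grid point not after $u_r$. Put $m_r=|v_{r+1}-v_r|/\ell$, so that $\sum_r m_r\le N$. Let $J_r$ be $(\psi_{a_r}(v_r),\nabla\psi_{a_r}(v_r))$, rounded as in Step 3.

Consider $\Delta=\psi_{a_{r+1}}-\psi_{a_r}$. By (3) at $u_r$ and the convexity of $\psi_{a_r}$, and then by (4) at $u_{r+1}$,
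$$0\le\Delta(u_{r+1})\le\tfrac\Lambda2|u_{r+1}-u_r|^2,\qquad|\nabla\Delta(u_{r+1})|\le\Lambda|u_{r+1}-u_r|.$$
The Hessians of the $\psi_p$ are bounded by $\Lambda$, and $|u_{r+1}-u_r|\le(m_r+1)\ell$. Taylor's formula gives
$$
\begin{aligned}
|J^1_{r+1}-J^1_r|&\le C\Lambda(m_r+1)\ell,\\
|J^0_{r+1}-J^0_r-J^1_r\cdot(v_{r+1}-v_r)|&\le C\Lambda(m_r+1)^2\ell^2 .
\end{aligned}\tag{12}
$$

Define a *code* to consist of:

- two noncrossing equality patterns of length $N$ on disjoint alphabets, such that each position introduces at least one new symbol;
- a nondecreasing sequence $v_1,\dots,v_N$ of grid points;
- lattice points $J_1,\dots,J_N$ satisfying $|J_1|\le C$ and (12).

There are at most $16^N$ choices for the patterns and $4^N$ for the grid points. There are at most $C\ell^{-(d+1)}\le C^N$ choices for $J_1$, and at most $(C\Lambda(m_r+1))^{d+1}$ for $J_{r+1}$ given $J_r$. Since $\prod_r(m_r+1)\le2^N$, the number of codes is at most
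$$(C\Lambda^{d+1})^N. \tag{13}$$

Say that the sample *realizes* a code if distinct sample points can be assigned to its symbols so that $(a_r,b_r)\in\mathcal E(v_r,J_r)$ for all $r$. By (9), our supposition implies that some code is realized. This event no longer refers to $T$.

*Step 5: Union bound.* Fix a code. Bound the expected number of its realizations by summing over sample indices and integrating out the symbols, from the last position to the first. By (10) and the upper bound on the density, a position with one new symbol contributes a factor at most $Cnh^{d+1}$. A position with two new symbols contributes at most $C(nh^{d+1})^2$.

Now $nh^{d+1}=(c_1/\Lambda)^{d+1}\le1$. By (13), the probability that some code is realized is at most $(Cc_1^{d+1})^N$. Choose $c_1$ so that this is at most $2^{-N}$.

Call a coordinate line *bad* if a code is realized on it for some $j$. Since $N_j\ge2^{j/2}/h$, each line is bad with probability at most $Ce^{-c/h}$. By Fubini's theorem and Markov's inequality, the union of the bad lines has measure at most $1/\Lambda$ in $Q$, except with probability at most
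$$C\Lambda e^{-c/h}\le C\exp(-cn^{1/(d+1)}).$$

On any other line parallel to $e_i$, and for every $T$, fewer than $16N_j$ pairs occur in $E_{j,i}$. By (7), the part of $E_{j,i}$ on that line has length at most
$$C\,\frac{2^{-j}h}{\Lambda\ell_j}=\frac C\Lambda\,2^{-2j/(d+2)}.$$
Integrate over the lines, sum over $i$ and $j$, and add (5) and the measure of the bad lines. This gives $|E_T|\le C/\Lambda$ for all $T$. ∎

### A.2 Theorem 5 and the lower bound in Theorem 1

We use the random thinning argument of Clarkson and Shor (1989). Work on the event of Proposition 6 and fix a subset $T$. Let $F_T$ be the set of $u\in Q$ for which the ordered lists of nearest points of $T$ differ at the two ends of $I_u$. Form $T'$ by keeping each point of $T$ independently with probability $1/(k+1)$, and put $E_\emptyset=\emptyset$.

For $u\in F_T$, consider the first rank at which the two lists differ. If the two entries at this rank are kept and all earlier entries are removed, then $u\in E_{T'}$. This has probability at least $1/(e(k+1)^2)$. Proposition 6 applies to every $T'$, so averaging gives $|F_T|\le Ck^2/\Lambda$.

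Take $\Lambda=C'sk^2$ with $C'$ large, and $\epsilon=c\Lambda^{-4}n^{-2/(d+1)}$. Then $|F_{T_1}\cup\dots\cup F_{T_s}|\le1/2$ for all choices of the subsets. The set of points with a given ordered list is an intersection of half-spaces, and so is convex. Every $(k,s)$-rule is therefore constant on $I_u$ for a set of $u$ of measure at least $1/2$. Now (1) proves Theorem 5. The case $k=s=1$ is the lower bound in Theorem 1. ∎

### A.3 Proposition 4

Take $\epsilon=cn^{-1/d}$, and let $z$ be the midpoint of $I_u$. With probability at least a positive constant, uniformly in $u\in Q$, the ball $B(z,4\epsilon)$ contains exactly one sample point and this point lies in $B(z,\epsilon)$. That point is then the nearest neighbor of all of $I_u$. Hence every labeling gives a classifier that is constant on $I_u$. Apply (1) and take expectations. ∎

## Appendix B: Proof of the Upper Bounds and the Minimax Rate

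Notation introduced in Appendix A is not carried over.

### B.1 Geometry of band deletion

In this subsection $f$ is any function on $\mathcal X$ with
$$|f|\le1,\qquad|\nabla f|\le1,\qquad\nabla f\text{ 1-Lipschitz}. \tag{14}$$
Define $\rho,\Sigma,W,R$ and the kept points as in Algorithm 1. Assume that
$$\text{each }z\in\Sigma\text{ has some }w\in W\text{ with }|z-w|\le L\rho(z). \tag{15}$$

**Lemma 7.** *For each $x\in\mathcal X$ with $f(x)>0$ there is a set $V_x\subset\{y\in\mathcal X:f(y)>0\}$, depending only on $f$ and $x$, with*
$$\mathrm{Vol}(V_x)\ge c\,f(x)^{(d+1)/2}$$
*and the following property. If $V_x$ contains a point of the second half of the data with label 1, then $\widehat g_{\rm del}(x)=1$. The symmetric statement holds when $f(x)<0$. The constant depends only on $\mathcal X$, $L$ and $\xi$.*

*Proof.* If $\Sigma$ is empty, take $V_x=\mathcal X$. Otherwise let $D=\mathrm{dist}(x,\Sigma)>0$. The function $\rho$ is $\xi^3$-Lipschitz and $R$ is 1-Lipschitz. By (15),
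$$R(z)\le2L\rho(z)\qquad(z\in\Sigma).$$
Suppose that $q$ passes step 3 of the algorithm and has label 0. By convexity, the segment $[x,q]$ meets $\Sigma$ at some $z$. Thus
$$|x-q|\ge|x-z|+R(z)\ge\max\{D,R(x)\}.$$
It suffices to find a set $V_x$ of the stated volume whose points $y$ satisfy
$$y\in\mathcal X,\qquad f(y)>0,\qquad|y-z|\ge R(z)\ \ \forall z\in\Sigma,\qquad|y-x|<\max\{D,R(x)\}. \tag{16}$$

*Case 1: $D\ge8L\rho(x)$.* For $z\in\Sigma$,
$$R(z)\le2L\rho(x)+2L\xi^3|x-z|\le|x-z|/2.$$
So $V_x=\{y\in\mathcal X:|y-x|<D/2\}$ satisfies (16). Its volume is at least $cD^d$ by convexity. Also $f(x)\le|\nabla f(x)|D+D^2/2\le CD^2$. The volume is therefore at least $cf(x)^{d/2}\ge cf(x)^{(d+1)/2}$.

*Case 2: $D<8L\rho(x)$.* Let $w$ attain the minimum defining $R(x)$, and write
$$\rho=\rho(x),\quad\kappa=1-\xi^2,\quad m=w-x,\quad\nu=\frac{\nabla f(x)}{|\nabla f(x)|},\quad t=\frac{f(x)}{|\nabla f(x)|}.$$
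We have $R(x)\le D+2L(\rho+\xi^3D)\le11L\rho$. Hence $|m|\le12L\rho$ and $\rho/2\le\rho(w)\le2\rho$. For $x+v\in\mathcal X$, Taylor's formula gives
$$\Big|\frac{f(x+v)}{|\nabla f(x)|}-t-\nu\cdot v\Big|\le\frac{\xi^3|v|^2}{2\rho}. \tag{17}$$
At $v=m$ this gives $|t+\nu\cdot m|\le72L^2\xi^3\rho$, and so $t\le13L\rho$. Define
$$a=\xi\big(\kappa|m|^2+\rho(w)^2\big)^{1/2},\qquad b=t+\kappa\,\nu\cdot m=\xi^2t+\kappa(t+\nu\cdot m).$$
Since $\xi\le1/(100L)$,
$$\xi\rho/2\le a\le13L\xi\rho,\qquad|b|\le\xi\rho/4\le a/2 .$$

Consider the points $y=x+\kappa m+r\nu+e$ with $r\in[a/4,3a]$ and $e\perp\nu$. Because $R(x)^2=\kappa^2|m|^2+a^2$,
$$F(r,e):=|y-x|^2-R(x)^2+2rt=r^2+2br-a^2+2\kappa\,m\cdot e+|e|^2 .$$
Put $\delta=c_2\rho t$. Let $V_x$ consist of those $y$ for which
$$|e|^2\le\xi^2\delta/2,\qquad\delta\le F(r,e)\le2\delta .$$
By the bounds above, we can choose $c_2=c_2(L,\xi)>0$ so small that, whenever $|e|^2\le\xi^2\delta/2$,
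$$|e|\le\rho/10,\qquad2|m||e|+|e|^2\le a^2/2,\qquad2\delta<\min\{a^2,at/2\}.$$

We check (16). First,
$$|y-w|\le\xi^2|m|+3a+|e|\le\rho/2\le\rho(w),$$
so $y\in\mathcal X$. Second, $F\le2\delta<2rt$, so $|y-x|<R(x)$.

Third, let $z=x+v\in\mathcal X$ have $f(z)\le0$. Put $R_w(z)^2=\kappa|z-w|^2+\xi^2\rho(w)^2$, which is positive and at least $R(z)^2$. Expanding the squares, and then using (17) and $r\le\rho$,
$$
\begin{aligned}
|z-y|^2-R_w(z)^2&=\xi^2|v|^2-2r\,\nu\cdot v-2v\cdot e+|y-x|^2-R(x)^2\\
&\ge\tfrac12\xi^2|v|^2-2v\cdot e+F(r,e)\\
&\ge F(r,e)-2|e|^2/\xi^2\ \ge\ 0 .
\end{aligned}
$$
This gives $|y-z|\ge R(z)$ for all $z\in\Sigma$. It also shows that $y$ differs from every such $z$, so $f(y)>0$.

It remains to bound the volume. For each allowed $e$ we have $F(a/4,e)<0$, $F(3a,e)>2\delta$ and $|\partial_rF|\le7a$. The allowed values of $r$ thus have measure at least $\delta/(7a)\ge ct$. Therefore
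$$\mathrm{Vol}(V_x)\ge c\,t\,(\rho t)^{(d-1)/2}.$$
Since $\rho t=\xi^3f(x)$ and $t\ge f(x)$, the lemma follows. ∎

**Lemma 8.** *Under A.1 and A.3 there is $c_3\in(0,1/4)$ with the following property. If $f=(\widehat\eta-1/2)/M$ satisfies (14), and $|\widehat\eta-\eta|+|\nabla\widehat\eta-\nabla\eta|\le c_3$ on $\mathcal X$, then (15) holds.*

*Proof.* Let $z\in\Sigma$ and $\rho=\rho(z)\le\xi^3\le c_0/8$. If $z$ is farther than $c_0$ from $\partial\mathcal X$, take $w=z$.

Otherwise A.3 applies at $z$, provided $c_3<c_0$. The unit vector $\nu=\nabla f(z)/|\nabla f(z)|$ is within $2c_3/c_0$ of $\nabla\eta(z)/|\nabla\eta(z)|$. Project the point given by A.3 onto $z+\nu^\perp$. For small $c_3$, the projection $y'$ satisfies $B(y',c_0/2)\subset\mathcal X$. By convexity, $y''=z+(8\rho/c_0)(y'-z)$ satisfies $B(y'',4\rho)\subset\mathcal X$.

The points $y''\pm\rho\nu$ lie within $L\rho$ of $z$. By Taylor's formula, $f/|\nabla f(z)|$ equals $\pm\rho$ at these points, up to an error of at most $\xi^3L^2\rho/2<\rho$. So some $w$ between them lies in $\Sigma$. It has $|w-z|\le L\rho$ and $\rho(w)\le2\rho$, and hence $w\in W$. ∎

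### B.2 The pilot estimate

Let $h=n^{-1/(2\alpha+d)}$. Theorem 3.2 of Audibert and Tsybakov (2007) applies under A.1 and A.2, since a convex body satisfies their regularity condition on the support. It gives a $[0,1]$-valued local polynomial estimate $\widetilde\eta$, computed from the first half of the data, such that
$$P(|\widetilde\eta(x)-\eta(x)|\ge t)\le C\exp(-ct^2/h^{2\alpha}) \tag{18}$$
for all $t>0$ and almost all $x\in\mathcal X$.

We smooth this estimate to control its derivatives. Take a maximal $h$-separated set $\{x_j\}$ in $\mathcal X$, and put $B_j=B(x_j,h)\cap\mathcal X$. Take a smooth partition of unity $\{\chi_j\}$ on $\mathcal X$, with $\chi_j$ supported in $B(x_j,2h)$ and $|D^i\chi_j|\le Ch^{-i}$ for $i\le2$. Let $\Pi_j$ be the $L^2(B_j)$ projection onto polynomials of degree less than $\alpha$. Define
$$\widehat\eta=\sum_j\chi_j\,\Pi_j\widetilde\eta,\qquad Z_j=\frac{h^{-\alpha}}{\mathrm{Vol}(B_j)}\int_{B_j}|\widetilde\eta-\eta| .$$
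By (18) and Jensen's inequality, $\mathbb E\exp(cZ_j^2)\le C$.

Each $B_j$ contains a ball of radius $ch$. By the equivalence of norms on polynomials, $|D^i\Pi_j\varphi|$ is bounded on $B(x_j,2h)$ by $Ch^{-i}$ times the average of $|\varphi|$ over $B_j$. Let $P_x$ be the Taylor polynomial of $\eta$ at $x$ of degree $\lceil\alpha\rceil-1$. Then $\widehat\eta-P_x=\sum_j\chi_j\Pi_j(\widetilde\eta-P_x)$, so
$$|D^i(\widehat\eta-P_x)(x)|\le Ch^{\alpha-i}\Big(1+\max_{j:\,|x_j-x|\le2h}Z_j\Big),\qquad i=0,1,2. \tag{19}$$
The maximum has boundedly many terms. Hence $\widehat\eta$ also satisfies (18).

Let $\Omega$ be the event $\max_jZ_j\le\log n$. Then $P(\Omega^c)\le Cn\exp(-c\log^2n)$. On $\Omega$, (19) shows that $f=(\widehat\eta-1/2)/M$ satisfies (14) if $C_M$ is large. It also shows that
$$|\widehat\eta-\eta|+|\nabla\widehat\eta-\nabla\eta|\le Ch^{\alpha-1}\log n\to0 .$$
For large $n$, Lemmas 7 and 8 therefore apply on $\Omega$.

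### B.3 Theorem 2 and the upper bound in Theorem 1

Fix $x$ with $\Delta(x):=|\eta(x)-1/2|>0$, and condition on the first half of the data. Suppose that $\Omega$ holds and $|\widehat\eta(x)-\eta(x)|<\Delta(x)/2$. Then $f(x)$ has the correct sign and $|f(x)|\ge\Delta(x)/(2M)$.

A sample point in $V_x$ carries the label required by Lemma 7 with probability at least $1/4$, because $|\widehat\eta-\eta|\le1/4$. The second half of the data is independent of $V_x$. Consequently
$$P(\widehat g_{\rm del}(x)\ne g(x))\le Ce^{-c\Delta(x)^2/h^{2\alpha}}+e^{-cn(\Delta(x)/M)^{(d+1)/2}}+P(\Omega^c).$$

Splitting the range of $\Delta$ dyadically and using the margin condition gives, for fixed $p>0$ and all $\delta>0$,
$$\mathbb E\big[\Delta(X)e^{-c(\Delta(X)/\delta)^p}\big]\le C\delta^{1+\beta}. \tag{20}$$
It follows that
$$\mathbb E\,\mathrm{Regret}(\widehat g_{\rm del})\le Ch^{\alpha(1+\beta)}+C\big(Mn^{-2/(d+1)}\big)^{1+\beta}+P(\Omega^c).$$
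Since $2\alpha+d>d+1$, we have $n^{-2/(d+1)}\log n\le Ch^2$. As $M=C_M(1+h^{\alpha-2}\log n)$, this gives $Mn^{-2/(d+1)}\le C(n^{-2/(d+1)}+h^\alpha)$. Theorem 2 follows.

For Theorem 1, run the algorithm with $\widehat\eta=\eta$ and a constant $M$ for which (14) holds. Such a constant exists because $\alpha=2$. Only the second term of the last display remains, and $\beta=1$ gives $\mathbb E\,\mathrm{Regret}^*(n)\le Cn^{-4/(d+1)}$. ∎

### B.4 Theorem 3

The upper bound for pre-processed 1NN is Theorem 2. The unrestricted upper bound follows from (18) and (20), applied to the classifier $1\{\widetilde\eta>1/2\}$.

For the lower bounds, let $X$ be uniform on $\mathcal X$. Choose $B(x_*,2r)\subset\mathcal X$, and put $\eta_0(x)=1/2+c(r^2-|x-x_*|^2)$ on $\mathcal X$, with $c$ so small that $\eta_0\in[1/3,2/3]$. This distribution belongs to $\mathcal P_\alpha$ and satisfies A.4. Theorem 1 gives the lower bound $cn^{-4/(d+1)}$ for pre-processed 1NN.

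The remaining bound holds for every procedure, by Assouad's method. Keep $h=n^{-1/(2\alpha+d)}$. Choose $\Theta(h^{-(d-1)})$ points $z_j$ on the sphere $\{\eta_0=1/2\}$ with mutual distances greater than $2h$. Let $\varphi$ be a smooth function with values in $[0,1]$, supported in $B(0,1)$ and equal to one on $B(0,1/2)$. For signs $\tau_j=\pm1$ and a small $c_4>0$, put
$$\eta_\tau(x)=\eta_0(x)+c_4h^\alpha\sum_j\tau_j\,\varphi\Big(\frac{x-z_j}h\Big).$$

The Hölder norms of these functions are uniformly bounded. Since $\alpha>1$, the radial derivative of $\eta_\tau$ is bounded away from zero near the sphere, and $|\eta_\tau-1/2|$ is bounded away from zero elsewhere. So the margin condition holds with $\beta=1$, and A.3 is vacuous for small $c_0$. All these distributions thus lie in $\mathcal P_\alpha$ for large $n$.

The set $A_j=\{x\in B(z_j,h/2):|\eta_0(x)-1/2|\le c_4h^\alpha/2\}$ has volume $\Theta(h^{d-1+\alpha})$. On $A_j$, the function $2\eta_\tau-1$ has sign $\tau_j$ and modulus at least $c_4h^\alpha$.

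If two sign vectors differ in one coordinate, the Kullback–Leibler divergence between the laws of the sample is at most $Cc_4^2nh^{2\alpha+d}\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Averaged over uniform signs, any procedure therefore disagrees with the Bayes rule at each point of $A_j$ with probability at least $1/4$. Its worst-case expected regret is at least
$$c\,h^\alpha\cdot h^{-(d-1)}\cdot h^{d-1+\alpha}=c\,n^{-2\alpha/(2\alpha+d)} .$$
This completes the proof. ∎
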